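\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Inverse square root from additions, fixed shifts and bit casts --
asymptotically tight bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much accuracy can be obtained from the instructions of the fast
inverse square root other than multiplication: integer and floating-point
additions and subtractions, fixed shifts and bit casts, with arbitrary magic
constants. In IEEE binary formats of precision $p$, a relative error $2^{-b}$,
$1\le b\le p$, takes $\Theta(1+b/\log p)$ such instructions, and correct rounding
takes $\Theta(p/\log p)$. A bounded number of multiplications does not change
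these orders. With only a bounded number of casts from integer to float, correct
rounding takes $\Omega(p)$ instructions. All rounding errors are taken into
account. Bitwise logic and division are excluded, and the constructions are
asymptotic.
\end{abstract}

\section{Introduction}

The function $1/\sqrt{x}$ is needed whenever a vector is normalized. It is
usually evaluated by refining a rough initial value, and the fast inverse square
root obtains this value without a look-up table:
\begin{tabbing}
0000000\=1234\=\kill
\>\textit{1.}\>\texttt{i = bits\_as\_int(x);}\\
\>\textit{2.}\>\texttt{i = R - (i >{}> 1);}\\
\>\textit{3.}\>\texttt{y = bits\_as\_float(i);}\\
\>\textit{4.}\>\texttt{y = y*(1.5f - 0.5f*x*y*y);}
\end{tabbing}
We call this code \textit{InvSqrt}. Lines \textit{1} and \textit{3} are casts,
which keep the bits of a word and change its type. Line \textit{2} contains the
magic constant $R$. Line \textit{4} is a Newton-Raphson correction and may be
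repeated.

Moroz, Walczyk, Hrynchyshyn, Holimath and Cie\'sli\'nski \cite{Moroz}, following
Lomont \cite{Lomont}, derived the best values of $R$. The relative errors after
zero, one and two corrections are $3.42\cdot10^{-2}$, $1.75\cdot10^{-3}$ and
$4.60\cdot10^{-6}$. These were lowered by modifying the corrections
\cite{Walczyk} and by switching between magic constants \cite{Switch}. Day
\cite{Day} found the optimal constants for polynomial corrections of any degree,
in exact arithmetic. All these results concern codes of a prescribed shape.

Here we let the shape vary. It is proposed in \cite{Moroz} that a magic constant
should take the place of a table, and we ask how far this can be carried. What
is the smallest error of \emph{any} code made of $n$ additions, subtractions,
shifts and casts? Rounding cannot be neglected in this question, since it is a
source of nonlinearity. For instance, floating-point networks that would be
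affine in exact arithmetic are universal approximators \cite{Hwang}.

For precision $p$ and a relative error $2^{-b}$, where $1\le b\le p$, we prove the
following. The codes considered have no loops, bitwise logic or division.
\begin{itemize}
\item The least number of instructions is $\Theta(1+b/\log p)$. Thus the best
error decreases like $p^{-\Theta(n)}$ until the working precision is reached. The
lower bound still holds if we add multiplications by constants, a bounded number
of other multiplications, selections, variable shifts and tables with at most
$p^4$ entries.
\item The factor $\log p$ comes from line \textit{3}. Under the same bound on
multiplications, each cast to float, variable shift or table look-up contributes
$O(\log p)$ bits of accuracy, and every other instruction contributes $O(1)$
bits. This includes floating-point addition, although an adder shifts its
operands by amounts that depend on the data.
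\item If only line \textit{2} is extended, by further integer additions,
subtractions and fixed shifts, then more than $b/2-4$ right shifts are necessary
and $O(b\,2^{\log^*b})$ instructions suffice.
\end{itemize}

The closest lower bounds known to us concern exact arithmetic. Bshouty, Mansour,
Schieber and Tiwari \cite{BMST} proved that $b$ bits of a square root need
$\Omega(\log b)$ operations from a set that includes multiplication, division and
floor, with constants $0$ and $1$. Van den Dries and Moschovakis \cite{DM1,DM2}
proved bounds linear in the input length for number-theoretic problems, with a
fixed set of piecewise linear primitives. Neither setting has floating-point
rounding, casts or arbitrary word-length constants. As for upper bounds, Brodnik,
Miltersen and Munro \cite{BMM} multiply $w$-bit words in time
$(\log w)^{1+o(1)}$ using additions, shifts \emph{and bitwise logic}, so the
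exclusion of bitwise logic matters. Without it one can still simulate a Boolean
circuit gate by gate. The fastest multiplication methods that we know
\cite{HH,OpenAI,Tomar} have costs exceeding $b$ by a power of $\log b$, and both of
our upper bounds are smaller.

\section{Preliminaries}

Logarithms are binary, and $\log^*b$ is the number of times $\log$ must be applied
to $b$ to give a value at most $1$. A format has precision $p\ge4$, an exponent
field of $q$ bits and words of $w=p+q$ bits. We put
\begin{equation}\label{format}
N=2^{p-1},\qquad B=2^{q-1}-1,\qquad\text{and assume}\quad p\le B\le p^4 .
\end{equation}
This holds for all binary interchange formats of IEEE 754, including the
infinite family of wide formats. Rounding is to nearest, ties to even. Subnormal
numbers, signed zeros and infinities are allowed, and all NaNs are treated as one
value with one bit pattern. A positive normal number $x=(1+m_x)2^{e_x}$,
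$0\le m_x<1$, has the bit pattern
\begin{equation}\label{bits}
I_x=N(B+e_x+m_x).
\end{equation}
As in \cite{Moroz}, $f(I)$ denotes the float with bit pattern $I$.

A \emph{code} is a straight-line program whose variables are floats or integers
in $\{0,\dots,2^w-1\}$. Its input $x$ and output $y(x)$ are floats. Operands are
earlier variables or arbitrary constants, and the code may depend on the format.
Its \emph{length} is the number of instructions. The instructions are:
\begin{itemize}
\item[(B1)] integer addition, subtraction or fixed left shift, modulo $2^w$;
\item[(B2)] fixed right shift, $a\mapsto\lfloor a/2^t\rfloor$;
\item[(B3)] floating-point addition $\oplus$ or subtraction $\ominus$;
\item[(B4)] the cast to integer, $x\mapsto I_x$;
\item[(B5)] the cast to float, $I\mapsto f(I)$;
\item[(E1)] integer multiplication modulo $2^w$, floating-point multiplication or
fused multiply-add;
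\item[(E2)] selection of one of two operands by an arbitrary test on earlier
variables;
\item[(E3)] a shift by a variable number of places, or a look-up in a constant
table with at most $p^4$ entries.
\end{itemize}
A \emph{basic code} uses only (B1)--(B5). An \emph{integer code} begins with (B4),
ends with (B5) and has only (B1) and (B2) in between, like lines
\textit{1}--\textit{3} of \textit{InvSqrt}. An instruction (E1) is a
\emph{general multiplication} if neither factor is a constant. We call (B5) and
(E3) \emph{indexing instructions}. For an integer $b$ with $1\le b\le p$, a code is
\emph{accurate to $b$ bits} if
\begin{equation}\label{acc}
|\sqrt{x}\,y(x)-1|\le2^{-b}\qquad\text{for all positive normal $x$}.
\end{equation}
A correctly rounding code is accurate to $p$ bits.

In the constructions we use signed integers of $O(p)$ bits. They are stored in
two's complement as $O(1)$ digits of $w-1$ bits, so that a carry can be read by a
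right shift. Two shifts isolate any fixed bit field of a word. Hence each of the
exact operations
\begin{equation}\label{steps}
u\pm v,\qquad 2^tu,\qquad\lfloor u/2^t\rfloor,\qquad u\bmod 2^t,\qquad[u<v],
\end{equation}
with $t$ fixed, costs $O(1)$ instructions (B1) and (B2). Here $[u<v]\in\{0,1\}$ is
the sign bit of $u-v$. To shift a signed number right, we first add a large
constant multiple of $2^t$ and afterwards subtract its quotient by $2^t$. We call
the operations \eqref{steps} \emph{steps}.

\section{Theoretical limits of magic-constant codes}

In this section we bound the accuracy of all codes, whatever their constants.

\begin{Th}\label{lower}
For every $m\ge0$ there is a constant $C_m$, independent of the format, with the
following property. If a code of length $n$ has at most $m$ general
multiplications and $\rho$ indexing instructions, and is accurate to $b\le p$ bits,
then
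\begin{equation}\label{main}
b\le C_m(1+n+\rho\log p).
\end{equation}
\end{Th}

The idea is to divide the inputs into classes on which the code behaves like a
polynomial, and to show that some class is large. Counting classes would charge
$\log p$ for every floating-point instruction, because its exponent has to be
fixed. We therefore measure classes by a Gowers norm, for which fixing an
exponent costs only a constant factor. This step imitates the Littlewood--Paley
inequality.

\begin{proof}
Put $D=2^m$, $d=2^D$ and $\kappa=2^{d-D}=2^d/d$, and note that $d>D$. Implied
constants in this proof depend only on $m$. We use the inputs $x=1+i/N$, where
$i\in\Lambda=\{0,\dots,N-1\}$, and regard every variable as a function of $i$.

\medskip\noindent\emph{1. Cubes and degrees.}
A \emph{cube} is a family $(i+\omega\cdot h)_{\omega\in\{0,1\}^d}$ with $i\in\Z$ and
$h\in\Z^d$. Its vertices may coincide. Let $A\subset\Lambda$ and $u:A\to\R$. On a
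cube contained in $A$, the function $u$ is given by a unique multilinear
polynomial in $\omega$. We say that $u$ has \emph{degree at most $k$ on $A$} if, on
every such cube, the coefficients of all monomials of degree greater than $k$
vanish. If these coefficients lie in $Q\Z$, we say that $u$ has degree at most $k$
\emph{modulo $Q$}. Both properties pass to subsets of $A$. Degree bounds are
preserved by sums and are added in products. The same is true modulo $2^w$ for
integer-valued functions, since their coefficients are integers.

Let $\|A\|^{2^d}$ be the number of cubes contained in $A$. The
Gowers--Cauchy--Schwarz inequality (\cite{Gowers}, \cite[Section 11.1]{TV},
applied in a sufficiently large cyclic group) states that, for any sets
$A_\omega\subset\Lambda$,
\begin{equation}\label{GCS}
\#\{(i,h):\ i+\omega\cdot h\in A_\omega\text{ for all }\omega\}
\le\prod_{\omega\in\{0,1\}^d}\|A_\omega\|.
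\end{equation}
Put $W(A)=\|A\|^\kappa$. A partition of $A$ into classes $A_j$ has \emph{loss} at
most $K$ if
\[
W(A)\le K\sum_jW(A_j).
\]
Losses multiply when partitions are refined. Summing \eqref{GCS} over all
assignments of classes to vertices gives $\|A\|\le\sum_j\|A_j\|$. Hence a partition
into $M$ classes has loss at most $M^\kappa$.

\medskip\noindent\emph{2. Two ways of splitting a class.}

(S1) \emph{Suppose that $u$ has degree at most $k$ modulo $Q$ on $A$ and takes values
in an interval of length $Q$. Then $A$ splits into $2^d$ classes on which $u$ has
degree at most $k$.}

Indeed, cut the interval into $2^d$ equal parts and split accordingly. The
coefficient of a monomial of degree $l\ge1$ is a signed sum of $2^l$ values of $u$,
half of them with each sign. On one class its modulus is at most
$2^{l-1}2^{-d}Q<Q$. If it is a multiple of $Q$, it vanishes.

(S2) \emph{Suppose that $u$ has degree at most $D$ on $A$. Then the partition of $A$
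by the sign of $u$ and by $\lfloor\log|u|\rfloor$, with the zeros of $u$ as one more
class, has loss $O(1)$.}

To see this, note that a nonzero multilinear polynomial of degree at most $D$ is
nonzero at $\kappa$ or more points of $\{0,1\}^d$. Indeed, a monomial of maximal
degree survives every assignment of the variables that it does not contain. So
the $\kappa$-th largest of the moduli of the $2^d$ values is a positive continuous
function on the compact set of such polynomials with maximal modulus $1$. By
homogeneity, it is always at least $2^{-\lambda}$ times the maximal modulus, for
some integer $\lambda=\lambda(m)\ge0$.

After a split into three classes by sign, we may assume that $u$ has no zeros on
$A$. Put
\[
A_e=\{i\in A:\lfloor\log|u(i)|\rfloor=e\},\qquad
A'_e=A_{e-\lambda}\cup\dots\cup A_e .
\]
Every cube in $A$ has at least $\kappa$ vertices in $A'_e$, where $e$ is the largest
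exponent on that cube. There are at most $2^{2^d}$ choices of positions for
$\kappa$ vertices, so \eqref{GCS} yields
\[
\|A\|^{2^d}\le2^{2^d}\sum_e\|A'_e\|^\kappa\,\|A\|^{2^d-\kappa}.
\]
Each $A'_e$ consists of $\lambda+1$ classes, and each class occurs in $\lambda+1$ of
these unions. Therefore
\[
W(A)\le2^{2^d}\sum_eW(A'_e)\le2^{2^d}(\lambda+1)^{\kappa+1}\sum_eW(A_e),
\]
which proves (S2).

\medskip\noindent\emph{3. Following the code.}
We refine the trivial partition of $\Lambda$ instruction by instruction. After $j$
general multiplications put $k=2^j\le D$. We maintain two properties on every
class:
\begin{itemize}
\item each integer variable has degree at most $k$ modulo $2^w$;
\item each float variable is finite and has degree at most $k$, or is constantly
equal to one of $+\infty$, $-\infty$, NaN.
\end{itemize}
They hold for the input and for constants. Below, $k$ is the bound in force after
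the instruction.

\emph{Integer addition, subtraction, left shift and multiplication} need no
refinement.

\emph{Right shift of $a$ by $t$ places.} By (S1) with $Q=2^w$, we may assume that
$a$ has degree at most $k$. Then $a\bmod2^t$ has degree at most $k$ modulo $2^t$.
After a second use of (S1) it has degree at most $k$, and so has
$2^{-t}(a-(a\bmod2^t))$. The loss is $O(1)$.

\emph{Floating-point arithmetic.} If an operand is not finite, then neither is
the result, and three classes suffice. Otherwise the exact result $z$ has degree
at most $k$. Apply (S2) to $z$, and in each class separate the inputs that cause
overflow. Where $z=0$ or overflow occurs, the value of the rounded result $\hat z$
is constant. On any other class $\hat z\in Q\Z$ and $|\hat z-z|\le Q/2$, where
\[
Q=2^{\max(\lfloor\log|z|\rfloor,\,1-B)-p+1}
\]
is constant. So $\hat z-z$ has degree at most $k$ modulo $Q$. After (S1) it has
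degree at most $k$, and so has $\hat z$. The loss is $O(1)$.

\emph{Cast to integer.} A non-finite operand gives a constant. To a finite
operand apply (S2), and separate $+0$ from $-0$. On each class the bit pattern is
then an affine function of the value. The loss is $O(1)$.

\emph{Selection.} Split by the outcome of the test. The loss is $O(1)$.

\emph{Cast to float.} Apply (S1) with $Q=2^w$ to the operand. Then split by its sign
and exponent fields, and separate infinities from NaN. On each class the result
is an affine function of the operand or a non-finite constant. There are
$O(2^q)$ classes, so the loss is $p^{O(1)}$ by \eqref{format}.

\emph{Variable shift or look-up.} Split by the number of places or by the table
entry. What remains is a fixed shift or a constant. The loss is $p^{O(1)}$.

The final partition of $\Lambda$ thus has loss at most $K$, where $K\ge1$ and
\begin{equation}\label{loss}
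\log K=O(n+\rho\log p).
\end{equation}

\noindent\emph{4. A large class.}
A cube is determined by one vertex and its $d$ neighbours, so
$W(A)\le|A|^{1+1/d}$. All choices of integers $i,h_1,\dots,h_d$ in $[0,N/(d+1))$
give cubes in $\Lambda$. Hence
\[
\Big(\frac{N}{d+1}\Big)^{1+1/d}\le W(\Lambda)\le K\sum_A|A|^{1+1/d}
\le KN\max_A|A|^{1/d}.
\]
So some class $A$ has at least $\alpha N$ elements, where
$\alpha=K^{-d}(d+1)^{-d-1}$. Put $\eta=(\alpha/8)^{2^d}$. By \eqref{loss} it is enough
to prove that $b=O(\log(1/\eta))$. If $\eta N<1$, this follows from $b\le p$. Assume
from now on that $\eta N\ge1$.

\medskip\noindent\emph{5. A cube with long edges.}
We argue as in the cube lemma of Hilbert and Szemer\'edi. Let $S\subset\Lambda$ with
$|S|\ge\beta N\ge2$. There are at least $|S|^2/4$ pairs $i<i'$ in $S$, and at most
$|S|^2/8$ of them have $i'-i<\beta N/8$. Therefore
\[
|S\cap(S-h)|\ge\beta^2N/8\qquad\text{for some }h\ge\beta N/8 .
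\]
Apply this $d$ times, starting from $A$. The successive densities are at least
$\beta_j=8(\alpha/8)^{2^j}\ge8\eta$, for $0\le j\le d$. We obtain a cube in $A$ with
$h_1,\dots,h_d\ge\eta N$.

On this cube the output is finite and has degree at most $D<d$, so its
alternating sum over the vertices is zero. By \eqref{acc}, the alternating sum of
$x^{-1/2}$ has modulus at most $2^{d-b}$. Up to sign, that sum is the integral of
the $d$-th derivative of $x^{-1/2}$ over a box with sides $h_j/N$. On $[1,2]$ this
derivative has constant sign and modulus at least $2^{-2d-1}$. Hence
$2^{-2d-1}\eta^d\le2^{d-b}$, that is, $b\le3d+1+d\log(1/\eta)$.
\end{proof}

The proof uses only the absolute error on $[1,2)$. It therefore applies also to
the absolute error criterion of \cite{Moroz}. For integer codes a shorter
argument gives explicit constants.

\begin{Th}\label{intlower}
An integer code accurate to $b\le p$ bits contains more than $b/2-4$ right shifts,
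regardless of the number of its other instructions.
\end{Th}

\begin{proof}
We may assume $b\ge8$. Let $r$ be the number of right shifts. For a float
$x\in[1,2)$, run the code on $x$ and on $2x$, and record the difference modulo $2^w$
of the two values of each integer variable. For the input word it is $N$, by
\eqref{bits}. For an instruction (B1) it is determined by the earlier
differences. For a right shift, the recorded difference of the operands leaves
two possibilities for their true difference $h$. The difference of the results is
then $\lfloor h/2^t\rfloor$ or $\lfloor h/2^t\rfloor+1$. So at most $4^r$ records
occur. Both outputs are positive, so their bit patterns are less than $2^{w-1}$.
Hence the integer $I_{y(x)}-I_{y(2x)}$ takes at most $4^r$ values.

Let $L(2^e(1+\mu))=e+\mu$ for $e\in\Z$ and $0\le\mu<1$. Then $I_y=N(B+L(y))$ for
positive normal $y$. The function $L$ has slope at most $4$ on $[1/4,\infty)$, and
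$L(y)=2y-2$ on $[1/2,1]$. By \eqref{acc},
\[
\Big|\frac{I_{y(x)}-I_{y(2x)}}{N}-\frac{2-\sqrt2}{\sqrt x}\Big|
\le4\Big(1+\frac1{\sqrt2}\Big)2^{-b}<7\cdot2^{-b}.
\]
The derivative of $(2-\sqrt2)/\sqrt x$ exceeds $1/10$ in modulus on $[1,2]$. So the
inputs with a given record lie in an interval of length $140\cdot2^{-b}$. Their
number is at most $140\cdot2^{-b}N+1\le142\cdot2^{-b}N$. There are $N$ inputs in
all, hence $4^r\ge2^b/142>2^{b-8}$.
\end{proof}

\section{Multiplication without a multiplier}

To match the lower bounds, we first need short codes for products. An $\ell$-bit
number is an integer in $[0,2^\ell)$.

\begin{Th}\label{mult}
For $\ell=O(p)$, the product of two $\ell$-bit numbers can be computed by
\begin{itemize}
\item[\rm(a)] $O(1+\ell/\log p)$ instructions {\rm(B1)--(B5)};
\item[\rm(b)] $O(\ell\,2^{\log^*\ell})$ instructions {\rm(B1), (B2)};
\item[\rm(c)] $O(\ell)$ instructions {\rm(B1), (B2), (E2)}, with tests of single bits.
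\end{itemize}
\end{Th}

Part (c) is the usual shift-and-add method. Parts (a) and (b) are proved in the
following subsections.

\subsection{Reduction to short factors}

We use Toom's method \cite[Section 4.3.3]{Knuth}, with powers of two as nodes.

\begin{lem}\label{toom}
Fix an integer $j\ge1$. For $2\le\ell=O(p)$, a product of $\ell$-bit numbers reduces
to $O(\ell/s)$ independent products of $s$-bit numbers, where
$s=\Theta(\ell^{(2/3)^j})$. The reduction takes $O(\ell/\log\ell)$ steps.
\end{lem}

\begin{proof}
Let $r=\lceil\ell^{1/3}\rceil$ and $Z=2^{r^2}$. Write the factors as $P_1(Z)$ and
$P_2(Z)$, where the polynomials have degree less than $r$ and $r^2$-bit
coefficients. Evaluate them at $z_i=2^i$, $0\le i\le2r-2$, in $O(r^2)$ steps. The
values are less than $r\,2^{r^2+2(r-1)^2}\le2^{3r^2}$. So $2r-1$ products of
$3r^2$-bit numbers give the values of $H=P_1P_2$ at the nodes.

Next compute the $O(r^2)$ divided differences
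\[
H[z_i,\dots,z_{i+t}]=
\frac{H[z_{i+1},\dots,z_{i+t}]-H[z_i,\dots,z_{i+t-1}]}{2^i(2^t-1)}.
\]
They are nonnegative integers, because a divided difference of a monomial is
zero or a complete symmetric polynomial in the nodes. The recurrence then shows
that they are less than $2^{6r^2}$. Division by $2^i$ is a shift. Exact division by
$2^t-1$ is multiplication modulo $2^{6r^2}$ by
\[
-(1+2^t)(1+2^{2t})(1+2^{4t})\cdots .
\]
Only $O(\log r)$ of these factors differ from $1$ modulo $2^{6r^2}$, and each takes
$O(1)$ steps. Finally, evaluate the Newton form of $H$ at $Z$ by Horner's rule. A
multiplication by $Z-z_i$ is two shifts and a subtraction. All numbers have
$O(\ell)$ bits.

One round thus takes $O(\ell^{2/3}\log\ell)$ steps and leaves $O(\ell^{1/3})$
products of length $\Theta(\ell^{2/3})$. After $j$ rounds we have the stated
products, and each round has taken $O(\ell s^{-1/3}\log\ell)=O(\ell/\log\ell)$ steps
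in total.
\end{proof}

\subsection{Basic codes}

Adding $2^{p-1}$ is a well-known way of rounding a float to an integer. Together
with the cast to float, it lets us read a word at a position that depends on the
data.

\begin{lem}\label{lookup}
Fix a power of two $F$ and an integer $M$ with $MF\le p-1$. Given the variables
\[
T=\sum_{l=0}^{M-1}t_l2^{Fl}\quad(t_l\in\Z,\ 0\le t_l<2^{F-1})
\qquad\text{and}\qquad i\in\{0,\dots,M-1\},
\]
the entry $t_i$ can be computed by $O(1)$ instructions {\rm(B1)--(B5)}.
\end{lem}

\begin{proof}
Let $R=N(B+p-1)$, so that $f(R)=N$. In single precision this constant is
\texttt{0x4B000000}. Compute
\begin{equation}
U=R-NFi,\qquad u=f(U)\ominus f(U+T),\qquad v=N\ominus u .
\end{equation}
The product $NFi$ is a fixed shift of $i$. Since $T<N$, we have $f(U)=2^{-Fi}N$ and
$f(U+T)=2^{-Fi}(N+T)$. Hence $u=-2^{-Fi}T$ exactly. There is no underflow or
overflow, because $B\ge p$. The fractional part of $2^{-Fi}T$ is at most
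$(2^{F-1}-1)/(2^F-1)<1/2$, and the floats in $[N,2N]$ are the integers. So
$v=N+\lfloor2^{-Fi}T\rfloor$ and $t_i=(I_v-R)\bmod2^F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mult}(a)]
We may assume that $p$ is large, since bounded $p$ is covered by part (b), proved
independently below. Put
\begin{equation}\label{digit}
k=\lfloor\tfrac15\log p\rfloor .
\end{equation}
First let $X$ and $Y$ be $s$-bit numbers with $k\le s\le\sqrt p$. Shorter factors are
padded to $k$ bits. Let $F$ be the least power of two greater than $s+k$, so that
$F\le4\sqrt p$, and put
\[
J=\sum_{l=0}^{2^k-1}l\,2^{Fl}.
\]
The numbers $aJ$, $0\le a<2^k$, have at most $2^kF$ bits. We store all of them in one
constant, in fields of width $2^{k+1}F$. This takes
$2^{2k+1}F\le8p^{9/10}\le p-1$ bits.

By Lemma \ref{lookup} we can read $aJ$ for each digit $a$ of $X$ in base $2^k$.
Shifting and adding the results gives
\[
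XJ=\sum_{l=0}^{2^k-1}(lX)\,2^{Fl}.
\]
Since $lX<2^{s+k}\le2^{F-1}$, this word is a table of the multiples of $X$, and
Lemma \ref{lookup} applies to it. We read $lX$ for each digit $l$ of $Y$, and
shifting and adding gives $XY$. The total cost is $O(s/k)$, which proves the claim
for $\ell\le\sqrt p$.

For $\sqrt p<\ell=O(p)$, apply Lemma \ref{toom} with $j=2$. Then
$s=\Theta(\ell^{4/9})$ lies between $k$ and $\sqrt p$. The cost is
$O(\ell/s)\cdot O(s/k)+O(\ell/\log\ell)=O(\ell/\log p)$.
\end{proof}

\subsection{Integer codes}

An integer code has no selection, so it cannot use the shift-and-add method
directly. We first count only the roundings, and treat linear operations as
free. A \emph{gate} computes $\lfloor V/2^t\rfloor$, where $t\ge0$ is fixed and $V$ is
an affine form with integer coefficients in the inputs and earlier gates. We
require $V\ge0$ on all admissible inputs. The next lemma applies the modular
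method of multiplication \cite[Section 4.3.3]{Knuth} recursively. The factor
$2^{\log^*s}$ arises from the depth of the recursion, as in \cite{Furer}.

\begin{lem}\label{gates}
The product of two $s$-bit numbers can be computed by $O(s\,2^{\log^*s})$ gates,
with all coefficients and values having $O(s)$ bits.
\end{lem}

\begin{proof}
For integers $M\ge1$ and $0\le V\le2^t/M$ we have
\[
\lfloor V/M\rfloor=\big\lfloor V\lceil2^t/M\rceil/2^t\big\rfloor,
\]
because the second argument exceeds $V/M$ by an amount in $[0,1/M)$; compare
\cite{GM}. Thus a remainder modulo a constant takes two gates.

We construct a circuit with $\Phi(u)$ gates for factors in $[0,u)$, where $u\ge2$ is
an integer. Let $u_0$ be a large constant. For $u\le u_0$, extract the bits of the
factors, multiply bits by $\beta\beta'=\lfloor(\beta+\beta')/2\rfloor$, and add with
the appropriate weights. For $u>u_0$, take the shortest initial list of primes
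$\pi_1,\dots,\pi_k$ whose product $M$ is at least $u^2$. Chebyshev's estimates give
$\pi_k\le C\log u$ for an absolute constant $C\ge1$, so $M\le u^2C\log u$. Reduce both
factors modulo each $\pi_j$ and multiply the residues recursively. By the Chinese
remainder theorem, the product is a combination of the results with fixed
coefficients in $[0,M)$, reduced modulo $M$. All numbers have $O(\log u)$ bits, and
$\Phi(u)\le\sum_j\Phi(\pi_j)+4k+2$. Since $k\ge4$,
\begin{equation}\label{rec}
\Phi(u)+6\le\sum_{j=1}^k(\Phi(\pi_j)+6).
\end{equation}

Define
\[
\psi(v)=\max_{2\le u\le v}\frac{\Phi(u)+6}{\log u},\qquad
\varepsilon(u)=\frac{\log(C\log u)}{\log u},\qquad u_{i+1}=2^{u_i/C}.
\]
For large $u_0$ the function $\varepsilon$ decreases on $[u_0,\infty)$, and
$u_{i+1}/(2C)\ge2^{u_i/(2C)}$. If $u_i<u\le u_{i+1}$, the primes used are at most
$u_i$, and the right side of \eqref{rec} is at most $\psi(u_i)\log M$. Hence
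\[
\psi(u_{i+1})\le(2+\varepsilon(u_i))\,\psi(u_i).
\]
The series $\sum_i\varepsilon(u_i)$ converges, so $\psi(u_i)=O(2^i)$. Finally,
$u_i\ge2^s$ for $i=\log^*s+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mult}(b)]
We may assume $\ell\ge2$. Apply Lemma \ref{toom} with $j=4$. Then
$s=\Theta(\ell^{16/81})$ and $s^4=O(\ell)$. The circuit of Lemma \ref{gates} has
$g=O(s\,2^{\log^*s})$ gates, so in particular $g=O(s^2)$.

We evaluate it on $G=s^3$ pairs of factors at once, so that they share the linear
operations. The $G$ values $v_l$ of an input or gate are packed into the integer
$\sum_lv_l2^{Fl}$. Here $F=O(s)$ is chosen so that all inputs and all values of the
forms lie in $[0,2^F)$. Packed integers have $O(s^4)=O(p)$ bits.

Packing is linear. Hence the packed values of a form are obtained from the packed
inputs, the packed earlier gates and one constant by $O(gs)$ shifts, additions and
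subtractions. Carries between fields in partial sums do not affect the final
sum. We then extract each field, shift it right and repack it, in $O(G)$ steps
altogether. One batch takes $O(g(gs+G))=O(gG)$ steps. All $O(\ell/s)$ products
therefore take $O(g(\ell/s+G))=O(g\ell/s)=O(\ell\,2^{\log^*\ell})$ steps.
\end{proof}

\section{Minimization of the number of instructions}

We now assemble codes for the inverse square root. We use Newton's method with
increasing precision, as is standard in multiple-precision arithmetic \cite{BZ}.

\begin{Th}\label{upper}
For every format satisfying \eqref{format} and every $1\le b\le p$, an accuracy of $b$
bits is attained by
\begin{itemize}
\item[\rm(a)] a basic code of length $O(1+b/\log p)$;
\item[\rm(b)] an integer code of length $O(b\,2^{\log^*b})$;
\item[\rm(c)] an integer code extended by selections, of length $O(b)$.
\end{itemize}
The implied constants are absolute. For $b=p$ these codes return the correctly
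rounded value of $1/\sqrt x$ for all positive normal $x$.
\end{Th}

The proof occupies the next two subsections. In each case, products are computed
by the corresponding part of Theorem \ref{mult}. In case (a) we may assume that $p$
is large, since bounded $p$ is covered by (b).

\subsection{Zeroth approximation}

Put $c=\min(b+2,p)$. From $I_x$ we obtain in $O(1)$ steps the integers
\[
\nu=\lfloor e_x/2\rfloor,\qquad\sigma=e_x-2\nu\in\{0,1\},\qquad
S=\lfloor2^{c-1}(1+m_x)\rfloor .
\]
One product of $c$-bit numbers gives the fixed-point number
\begin{equation}\label{xi}
\xi=(1+\sigma)\,S\,2^{1-c}\in[1,4),\qquad\text{where}\quad
1\le\frac{4^{-\nu}x}{\xi}<1+2^{1-c}.
\end{equation}
If $c=p$, then $\xi=4^{-\nu}x$.

Call $y$ an \emph{$a$-approximation} if it is a multiple of $2^{-a-3}$ and
$|y\sqrt\xi-1|\le2^{-a}$. Let $\xi_0=2^{-a}\lfloor2^a\xi\rfloor$, and let $y_0$ be
$\xi_0^{-1/2}$ rounded down to a multiple of $2^{-a-3}$. Then
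\[
1-2^{-a-2}\le y_0\sqrt\xi\le1+2^{-a-1},
\]
so $y_0$ is an $a$-approximation. It depends only on the index
$\lfloor2^a\xi\rfloor<2^{a+2}$.

In cases (b) and (c) we start with $a=4$. Then $2^7y_0$ is a constant plus a fixed
integer combination of $O(1)$ comparisons of the index with constants, and it takes
$O(1)$ steps. In case (a) we start with $a=k\ge4$, where $k$ is given by
\eqref{digit}. The table of the integers $2^{k+3}y_0$ has $2^{k+2}$ fields of $O(k)$
bits, with unused entries set to zero. It fits into one constant, and Lemma
\ref{lookup} reads it in $O(1)$ instructions.

\subsection{Newton-Raphson corrections}

Let $y$ be an $a$-approximation with $a\ge4$, and put $\delta=y\sqrt\xi-1$. We compute
\begin{equation}
\xi'=2^{-2a}\lfloor2^{2a}\xi\rfloor,\qquad
y'=2^{-2a}\big\lfloor2^{2a-1}y\,(3-\xi'y^2)\big\rfloor .
\end{equation}
This takes $O(1)$ steps and three products of nonnegative numbers of $O(a)$ bits.
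For some $\theta\in[0,2^{-2a})$,
\begin{equation}
y'\sqrt\xi-1=-\frac12\delta^2(3+\delta)
+\frac{(\xi-\xi')(1+\delta)^3}{2\xi}-\theta\sqrt\xi .
\end{equation}
The first term is the error of an exact correction, as in \cite{Moroz}. The moduli
of the three terms are at most $2\cdot2^{-2a}$, $2^{-2a}$ and $2\cdot2^{-2a}$. So $y'$
is a $(2a-3)$-approximation.

We repeat the correction as long as $a\le c$. Since $2a-3\ge5a/4$, the values of $a$ at
which corrections are made have sum $O(c)$. The total cost is therefore
$O(c\,2^{\log^*c})$ in case (b) and $O(c)$ in case (c). In case (a) we always have
$a\ge k$. A correction then costs $O(a/\log p)$, and the total is $O(c/\log p)$.

It remains to round. Let $y$ be the last approximation, and put $v=2^c/\sqrt\xi$ and
$Z=\lfloor2^cy\rfloor$. Then $|2^cy-v|\le1/2$, so $Z-1/2\le v<Z+3/2$. Moreover, $2v$ is
not an odd integer. Otherwise $\xi=2^{2c+2}/(2v)^2$ would not be a dyadic rational,
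as $2v>1$. Hence the integer nearest to $v$ is
\begin{equation}
Y=Z+\big[(2Z+1)^2\xi<2^{2c+2}\big],
\end{equation}
which takes two more products of $O(c)$ bits. We have $2^{c-1}\le Y\le2^c$, and by
\eqref{bits} the output
\begin{equation}
y(x)=f\big(N(B-\nu-2)+2^{p-c}Y\big)
\end{equation}
equals $2^{-\nu-c}Y$. It is normal, because $|\nu|\le(B-1)/2$.

If $c=p$, this is the correctly rounded value of $1/\sqrt x$. Otherwise $c=b+2$, and by
\eqref{xi} the relative error is at most $(1+2^{-c})^2-1\le2^{-b}$. This proves
Theorem \ref{upper}. \qed

\begin{cor}\label{tight}
Fix $m\ge0$ and consider codes with at most $m$ general multiplications, in formats
satisfying \eqref{format}. The following hold with constants depending only on $m$.
\begin{itemize}
\item[\rm(i)] The least length of a code accurate to $b\le p$ bits is
$\Theta(1+b/\log p)$, and that of a correctly rounding code is $\Theta(p/\log p)$.
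Basic codes attain both orders.
\item[\rm(ii)] If at most $p/(2C_m\log p)$ indexing instructions are allowed, then for
large $p$ the least length of a correctly rounding code is $\Theta(p)$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), use \eqref{main} with $\rho\le n$ and $n\ge1$, and Theorem \ref{upper}(a). For
(ii), \eqref{main} gives $p/2\le C_m(1+n)$, and the code of Theorem \ref{upper}(c) has
only one indexing instruction.
\end{proof}

\section{Conclusions}

The additions, shifts and casts of \textit{InvSqrt} yield $\Theta(\log p)$ correct bits
per instruction, up to correct rounding. Tables with $p^4$ entries and a bounded
number of multiplications can improve this rate only by a constant factor. In this
asymptotic sense magic constants do replace look-up tables, as proposed in
\cite{Moroz}. The rate depends on repeated casts to float: integer codes, and
basic codes without casts, yield only $O(1)$ bits per instruction.

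The constants in our constructions are large, and we do not obtain a faster
routine for single or double precision. The constant $C_m$ grows very quickly, so
Theorem \ref{lower} says little when the number of multiplications is not bounded.
For integer codes a factor $2^{\log^*b}$ remains between Theorems \ref{intlower} and
\ref{upper}(b), and we do not know whether it can be removed.

\end{document}
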